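# Landweber iteration in Banach spaces beyond the tangential cone condition: sharp exponents for two parameter identification problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the two standard elliptic model problems in dimension $d\le3$, the tangential cone condition is known under restrictions on the Lebesgue exponents. We ask whether these restrictions are needed, first for the condition and then for the Landweber iteration.

For a potential in $L^P$, $\max\{1,d/2\}<P<\infty$, and data in $L^R$, the condition holds locally if and only if $1/P+1/R\le1$. For a continuous diffusion coefficient in $W^{1,Q}$, with $1<Q,R<\infty$, it holds locally if and only if $Q\ge d$ and $1/Q+1/R\le1$, with at least one strict inequality. In particular, it fails from $H^1$ to $L^2$ in the plane.

The iteration converges beyond these borders. With suitable step sizes and the discrepancy principle, it regularizes the potential problem for every $1<R<\infty$, provided that the exact state is bounded below by a positive multiple of the distance to the boundary. For $P>2$ we use an equivalent norm. For the diffusion problem with a positive source, it converges in an explicit region beyond the border, which for $Q\ge5d/2$ contains every $R>1$ for which the cone condition fails. The initial error may be large if the initial residual is sufficiently small.

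## 1 Introduction

We study ill-posed equations

$$F(x)=y,\qquad \|y^\delta-y\|\le\delta, \tag{1}$$

where $F:\mathcal D(F)\subseteq X\to Y$ acts between Banach spaces and only the perturbed data $y^\delta$ are available. The nonlinear Landweber iteration was analysed by Hanke, Neubauer and Scherzer [6] and carried over to Banach spaces by Kaltenbacher, Schöpfer and Schuster [9]. Both analyses rest on the tangential cone condition

$$\|F(z)-F(x)-F'(x)(z-x)\|\le\eta\,\|F(z)-F(x)\|,\qquad \eta<1, \tag{2}$$

for $x,z$ near a solution.

One purpose of the Banach space setting is a free choice of exponents. The examples in [9] are the recovery of $c\in L^P(\Omega)$ or $a\in W^{1,Q}(\Omega)$ in

$$-\Delta u+cu=f\qquad\text{or}\qquad-\nabla\cdot(a\nabla u)=f,\qquad u|_{\partial\Omega}=0, \tag{3}$$

from $u\in L^R(\Omega)$. Small $P$ promotes sparsity, and small $R$ is suited to outliers [2]. In [9], condition (2) is verified for $1/P+1/R<1$, respectively for $Q>d$ and $1/Q+1/R\le1$, under further restrictions. This excludes choices such as $(P,R)=(1.1,2)$ or $(2,1.1)$, and the Hilbert space setting $Q=R=2$ in the plane.

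Are such choices excluded by the estimates, by the cone condition, or by the iteration itself? Theorems 2 and 4 give the exact ranges for (2) stated in the abstract. Outside its range, the potential problem even has points arbitrarily close to the solution from which every Landweber step increases the Bregman distance to the solution. Nevertheless, the iteration converges. Theorem 1 gives a convergence result under a weaker, *corrected* cone condition, and Theorems 3 and 5 apply it to (3) under the positivity assumptions mentioned above.

Sufficient conditions for (2) in these and related problems appear in [5, 6, 8, 9, 17], and the positive halves of Theorems 2 and 4 refine those calculations. We know of no earlier necessity result for the exponents.

Later Banach space analyses such as [14] keep (2). The one-sided cone condition of Scherzer [15] is ruled out by Theorem 2 when $1/P+1/R>1$. The Hölder stability of the parameter assumed in [3] cannot hold on a ball here, because $F$ is compact. Range invariance yields convergence of the Landweber iteration under source conditions [4], and of variational and Newton type methods without them [7]. Our correction for the potential problem comes from the identity used in [7].

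The closest convergence result is due to Kindermann [10]. In Hilbert spaces he allows a defect bounded by a constant times the squared gradient, and absorbs it by the decrease of the residual. We use the same mechanism. Here, however, the factor in front of the squared gradient may blow up as the residual tends to zero, and in $L^P$ with $P<2$ the decrease of the residual does not control the gradient.

Section 2 describes the iteration and the assumptions. Section 3 contains the convergence analysis. Sections 4 and 5 treat the potential problem and the diffusion problem.

## 2 Mathematical setup

### 2.1 The iteration

Let $X$ be uniformly convex and uniformly smooth, and let $J$ be its duality mapping with gauge $t\mapsto t^{p-1}$, $p>1$. Let $Y$ be $r$-smooth for some $r\in(1,2]$. For $v\ne0$, let $j(v)$ be the functional of norm one with $\langle j(v),v\rangle=\|v\|$. A prime on an exponent denotes its conjugate.

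With $\phi_k=\|F(x_k)-y^\delta\|$ and $j_k=j(F(x_k)-y^\delta)$, the iteration is

$$Jx_{k+1}=Jx_k-t_kF'(x_k)^*j_k. \tag{4}$$

This is the method of [9], with the power of the residual moved into the step size. It is stopped at

$$k_*=\min\{k:\phi_k\le\tau\delta\}. \tag{5}$$

Put $D_k=\langle Jx_k-Jx_{k+1},x_k-x_{k+1}\rangle\ge0$. Given $0<\underline\mu\le\overline\mu$, we call $t_k$ *admissible* if $x_{k+1}\in\mathcal D(F)$ and

$$\underline\mu\,\phi_k^{r'-1}\le t_k\le\overline\mu\,\phi_k, \tag{6}$$

$$\phi_{k+1}\le\phi_k-\frac{D_k}{2t_k}+t_k\phi_k^2. \tag{7}$$

The last term in (7) is a slack of the kind used in universal gradient methods [12]. Lemma 1 provides an explicit admissible choice and a backtracking rule.

### 2.2 Duality mappings and Bregman distances

The mapping $J$ is bijective, and $J^{-1}$ is uniformly continuous on bounded sets. The Bregman distance is

$$\Delta(x,z)=\tfrac1{p'}\|x\|^p-\langle Jx,z\rangle+\tfrac1p\|z\|^p\ge0.$$

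Its sublevel sets in $x$ are bounded, and $\Delta(x_n,z)\to0$ implies $x_n\to z$; see [16]. Direct calculation gives $\Delta(x,z)+\Delta(z,x)=\langle Jx-Jz,x-z\rangle$ and

$$\Delta(x_{k+1},z)-\Delta(x_k,z)=\Delta(x_{k+1},x_k)+\langle Jx_k-Jx_{k+1},z-x_k\rangle. \tag{8}$$

The inequality characterizing $r$-smoothness [19] and the concavity of $t^{1/r}$ give

$$\|v+h\|\le\|v\|+\langle j(v),h\rangle+C\|v\|^{1-r}\|h\|^r\qquad(v\ne0). \tag{9}$$

The space $L^R$, $1<R<\infty$, is $r$-smooth with $r=\min\{R,2\}$.

We assume that there is a continuous norm $|\cdot|$ on $X$ such that, on each bounded subset of $\mathcal D(F)$,

$$|x-z|^2\le C\langle Jx-Jz,x-z\rangle, \tag{10}$$

and that one of the following holds on each such subset:

- **(X1)** $|\cdot|=\|\cdot\|$, and $\|Jx-Jz\|\le C\|x-z\|^\nu$ for some $\nu\in(0,1]$.
- **(X2)** $\|Jx-Jz\|^2\le C\langle Jx-Jz,x-z\rangle$. In this case we set $\nu=1$.

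### 2.3 Assumptions on the forward operator

Let $\mathcal D(F)$ be closed and convex. We assume the following.

**(F1)** On each bounded subset of $\mathcal D(F)$,

$$\|F'(x)h\|\le C|h|,\qquad\|F(z)-F(x)-F'(x)(z-x)\|\le C|z-x|^2. \tag{11}$$

Moreover, $F'(x_n)h_n\to0$ whenever $(x_n)\subseteq\mathcal D(F)$ is bounded and $h_n\rightharpoonup0$.

**(F2)** Equation (1) has exactly one solution $x^\dagger$. Every sequence in $X$ that converges weakly to $x^\dagger$ eventually lies in $\mathcal D(F)$.

By (F1) and the mean value inequality, $F$ maps weakly convergent sequences to norm convergent ones. Hence

$$(z_n)\subseteq\mathcal D(F)\text{ bounded},\quad F(z_n)\to y\qquad\Longrightarrow\qquad z_n\rightharpoonup x^\dagger. \tag{12}$$

For $\rho,\varepsilon_0>0$ let

$$\mathcal B=\{x\in\mathcal D(F):\Delta(x,x^\dagger)\le\rho,\ \|F(x)-y\|\le\varepsilon_0\}.$$

**(F3)** (*Corrected cone condition.*) There are $\eta\in[0,1)$, $\theta>0$, $K>0$ and $\Gamma:\mathcal B\times\mathcal B\to X$ such that

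$$\|F(z)-F(x)-F'(x)(z-x+\Gamma(x,z))\|\le\eta\,\|F(z)-F(x)\|, \tag{13}$$

$$\|\Gamma(x,z)\|\le K\|F(z)-F(x)\|^\theta. \tag{14}$$

In case (X1) we also require $\|\Gamma(x,z)-\Gamma(\tilde x,z)\|\le K\|x-\tilde x\|$.

Condition (2) is the case $\Gamma=0$. The constant $K$ may be large and $\theta$ may be small. The iteration itself does not use $\Gamma$.

Since $F$ is bounded on $\mathcal B$, we may assume $\theta\le1/2$, and we set $\sigma=\nu\theta$. After decreasing $\varepsilon_0$, we may also assume that for some $\beta>0$ the $\beta$-neighbourhood $\mathcal U$ of $\mathcal B$ lies in $\mathcal D(F)$. Otherwise (12) would produce a sequence outside $\mathcal D(F)$ converging weakly to $x^\dagger$.

## 3 Convergence of the Landweber type iteration

Throughout this section the assumptions of Section 2 hold. We fix $\overline\mu>0$ and $\tau>(1+\eta)/(1-\eta)$, and put

$$\kappa=1-\eta-\frac{1+\eta}{\tau}>0,\qquad G=\frac\rho\kappa,\qquad G_{l,m}=\sum_{k=l}^{m-1}t_k\phi_k.$$

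Constants $C$ do not depend on $x_0$, the noisy data, $\underline\mu$, or the iteration indices.

**Lemma 1.** *There are $\mu_0>0$ and $\varepsilon_1\in(0,1]$ with the following property. If $x_k\in\mathcal B$, $0<\phi_k\le\varepsilon_1$ and $0<t_k\le\overline\mu\phi_k$, then $x_{k+1}\in\mathcal U$. If also $t_k\le\mu_0\phi_k^{r'-1}$, then (7) holds.*

*Proof.* The first assertion follows from $\|Jx_{k+1}-Jx_k\|\le C\phi_k$ and the uniform continuity of $J^{-1}$. We have $\langle j_k,F'(x_k)(x_{k+1}-x_k)\rangle=-D_k/t_k$, so (9)–(11) give

$$\phi_{k+1}\le\phi_k-D_k/t_k+C\phi_k^{1-r}D_k^{r/2}+CD_k.$$

For $t_k\le\mu_0\phi_k^{r'-1}$ we have $D_k\le\mu_0D_k/t_k$ and

$$\phi_k^{1-r}D_k^{r/2}=\frac{t_k^{r-1}}{\phi_k}\Big(\frac{D_k}{t_k}\Big)^{r/2}(t_k\phi_k^2)^{1-r/2}\le\mu_0^{r-1}\Big(\frac{D_k}{t_k}+t_k\phi_k^2\Big).$$

Choose $\mu_0$ small. □

From now on let $\underline\mu\le\min\{\overline\mu,\mu_0/2\}$. In the situation of Lemma 1, the explicit step $t_k=\underline\mu\phi_k^{r'-1}$ is admissible. So is the step obtained by halving $\overline\mu\phi_k$ until (7) holds, which needs no knowledge of $\mu_0$. For $p=r=2$, the rule of [9] is admissible if its constant factor is small enough.

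The main point of the analysis is that the corrections have a small total effect along the iteration.

**Lemma 2.** *Let $l\le m\le k_*$. Suppose that the first $m$ steps are admissible, that $x_0,\dots,x_{m-1}\in\mathcal B$ and $x_m\in\mathcal U$, and that $G_{0,m}\le G+1$ and $\phi_l\le1$. Let $z=x^\dagger$, or let $z=x_m$ if $x_m\in\mathcal B$. Then*

$$\sum_{k=l}^{m-1}D_k+\Big|\sum_{k=l}^{m-1}\langle Jx_k-Jx_{k+1},\Gamma(x_k,z)\rangle\Big|\le C\phi_l^\sigma.$$

*Proof.* Put $\hat\phi_k=\phi_k\exp(-G_{0,k})$. By (7) and $1+s\le e^s$, the numbers $\hat\phi_k$ are nonincreasing, and

$$\hat\phi_k\le\phi_k\le C\hat\phi_k,\qquad D_k\le Ct_k(\hat\phi_k-\hat\phi_{k+1}). \tag{15}$$

With (6), this gives $\sum D_k\le C\phi_l^2$. Since $2\sigma\le1$, it also gives

$$\sum_{k=l}^{m-1}\hat\phi_k^\sigma D_k^{1/2}\le C\,G_{l,m}^{1/2}\Big(\sum_{k=l}^{m-1}\int_{\hat\phi_{k+1}}^{\hat\phi_k}s^{2\sigma-1}ds\Big)^{1/2}\le C\phi_l^\sigma. \tag{16}$$

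For both choices of $z$ we have $\|F(z)-F(x_k)\|\le C\hat\phi_k$ for $k<m$. Hence $\Gamma_k=\Gamma(x_k,z)$ satisfies $\|\Gamma_k\|\le C\hat\phi_k^\theta$. In case (X2) we have $\|Jx_k-Jx_{k+1}\|\le CD_k^{1/2}$, and (16) finishes the proof.

In case (X1), only the primal increments $h_k=\|x_{k+1}-x_k\|\le CD_k^{1/2}$ are controlled. We sum by parts on blocks, as in the construction of Young's integral [20].

Divide the indices from $l$ to $m$ into consecutive blocks. A block starting at $i$ ends at the first $n>i$ for which one of the following holds:

$$\ell:=\sum_{k=i}^{n-1}h_k\ge\hat\phi_i^\theta,\qquad\hat\phi_n\le\hat\phi_i/2,\qquad n=m.$$

The contribution of this block is

$$S=\langle Jx_i-Jx_n,\Gamma_i\rangle+\sum_{k=i+1}^{n-1}\langle Jx_k-Jx_n,\Gamma_k-\Gamma_{k-1}\rangle.$$

Each difference $Jx_k-Jx_n$ has norm at most $C\ell^\nu$. By the minimality of $n$,

$$\sum_{k=i+1}^{n-1}\|\Gamma_k-\Gamma_{k-1}\|\le K\sum_{k=i}^{n-2}h_k\le K\hat\phi_i^\theta.$$

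Thus $|S|\le C\ell^\nu\hat\phi_i^\theta$.

If $\ell\ge\hat\phi_i^\theta$, then

$$|S|\le C\hat\phi_i^\sigma\ell\le C\sum_{k=i}^{n-1}\hat\phi_k^\sigma h_k,$$

because $\hat\phi_k>\hat\phi_i/2$ for $i\le k<n$. These blocks are summed by (16).

For each remaining block, $|S|\le C\hat\phi_i^{\theta+\sigma}$, and either $\hat\phi$ is at least halved or the block is the last one. Their contributions are bounded by a geometric series with sum at most $C\phi_l^\sigma$. □

**Proposition 1.** *There is $\varepsilon>0$ such that the following holds if $x_0\in\mathcal D(F)$ and*

$$\Delta(x_0,x^\dagger)\le\rho/2,\qquad\|F(x_0)-y\|\le\varepsilon,\qquad\delta\le\varepsilon. \tag{17}$$

*Admissible steps exist up to the stopping index. For any choice of them and all $l\le m\le k_*$, we have $x_m\in\mathcal B$, $G_{0,m}\le G$, and*

$$\Delta(x_m,x^\dagger)+\kappa G_{l,m}\le\Delta(x_l,x^\dagger)+C\phi_l^\sigma, \tag{18}$$

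$$|\langle Jx_m-Jx_l,x_m-x^\dagger\rangle|\le C(G_{l,m}+\phi_l^\sigma). \tag{19}$$

*Proof.* We use induction on $m$. The case $m=0$ is clear for $\varepsilon\le\varepsilon_0$.

Suppose that $x_0,\dots,x_{m-1}\in\mathcal B$, $G_{0,m-1}\le G$ and $m\le k_*$. By (7), $\phi_k\le e^G\phi_0\le2e^G\varepsilon$ for $k<m$. For small $\varepsilon$, Lemma 1 provides an admissible step and shows $x_m\in\mathcal U$. Also $G_{0,m}\le G+\overline\mu\phi_{m-1}^2\le G+1$, so Lemma 2 applies.

By (13) and $\phi_k>\tau\delta$,

$$\langle j_k,F'(x_k)(x^\dagger-x_k+\Gamma(x_k,x^\dagger))\rangle\le-\phi_k+\delta+\eta(\phi_k+\delta)\le-\kappa\phi_k.$$

Inserting this into (8) yields

$$\Delta(x_{k+1},x^\dagger)-\Delta(x_k,x^\dagger)\le D_k-\kappa t_k\phi_k-\langle Jx_k-Jx_{k+1},\Gamma(x_k,x^\dagger)\rangle.$$

Summation and Lemma 2 prove (18). For $l=0$ and small $\varepsilon$, the right-hand side of (18) is at most $\rho$. Hence $G_{0,m}\le G$ and $\Delta(x_m,x^\dagger)\le\rho$. Since $\|F(x_m)-y\|\le(2e^G+1)\varepsilon\le\varepsilon_0$, the induction is complete.

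For $z\in\{x^\dagger,x_m\}$ and $k<m$, (13) and (15) give $\|F'(x_k)(z-x_k+\Gamma(x_k,z))\|\le C\phi_k$. By Lemma 2,

$$\Big|\sum_{k=l}^{m-1}\langle Jx_k-Jx_{k+1},z-x_k\rangle\Big|\le C(G_{l,m}+\phi_l^\sigma).$$

Subtracting the sums for the two choices of $z$ gives (19). □

**Theorem 1.** *Under the assumptions of Section 2, let $x_0\in\mathcal D(F)$ satisfy (17) and let the steps be admissible. For exact data, the iteration either stops at $x^\dagger$ or converges to $x^\dagger$ in norm. For noisy data,*

$$k_*\le\frac{G}{\underline\mu(\tau\delta)^{r'}},\qquad\text{and}\qquad\|x_{k_*}-x^\dagger\|\to0\quad\text{as }\delta\to0.$$

*Proof.* By (6) and Proposition 1, $\underline\mu\sum_{k<k_*}\phi_k^{r'}\le G$. This bounds $k_*$, and it shows that the residual reaches every positive level $s\ge\tau\delta$.

Define

$$\Omega_0(s)=\sup\big\{|\langle Jx_0-Jx^\dagger,z-x^\dagger\rangle|+\|F'(x)(z-x^\dagger)\|:\ x,z\in\mathcal B,\ \|F(z)-y\|\le2s\big\}.$$

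By (12) and (F1), $\Omega_0(s)\to0$ as $s\to0$. Given $N\in\mathbb N$, choose $s_1>\dots>s_{N+1}>0$ with

$$s_1^\sigma\le1/N,\qquad(1+G/s_i)\,\Omega_0(s_{i+1})\le1/N.$$

Let $\tau\delta\le s_{N+1}$, and let $l_i$ be the first index with $\phi_{l_i}\le s_i$. For some $i\le N$, the indices $l=l_i$ and $m=l_{i+1}$ satisfy $G_{l,m}\le G/N$.

We have $\sum_{k<l}t_k\le G/s_i$ and $\|F(x_m)-y\|\le2s_{i+1}$. Summing (4) therefore gives

$$|\langle Jx_l-Jx^\dagger,x_m-x^\dagger\rangle|\le(1+G/s_i)\,\Omega_0(s_{i+1})\le1/N.$$

Together with (19),

$$\Delta(x_m,x^\dagger)\le\langle Jx_m-Jx^\dagger,x_m-x^\dagger\rangle\le C/N.$$

By (18), $\Delta(x_k,x^\dagger)\le C/N$ for all indices $k$ with $l_{N+1}\le k\le k_*$. Since $N$ is arbitrary, both convergence assertions follow. □

## 4 Identification of a potential

Let $\Omega\subset\mathbb R^d$, $d\le3$, be a smooth bounded domain, and let $0\ne f\in L^\infty(\Omega)$ and $\max\{1,d/2\}<P<\infty$. We write $\|\cdot\|_s$ for the $L^s$ norm and put

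$$L(c)=-\Delta+c,\qquad F(c)=L(c)^{-1}f,\qquad\omega(x)=\operatorname{dist}(x,\partial\Omega).$$

Let $\lambda_1(c)$ be the lowest Dirichlet eigenvalue of $L(c)$. Suppose that $\lambda_1(c^\dagger)>\lambda_0>0$, and set

$$\mathcal D(F)=\{c\in L^P(\Omega):\lambda_1(c)\ge\lambda_0\}.$$

This set is closed and convex. The embedding $H^1_0\subset L^{2P'}$ is compact. Hence $L(c)$ is uniformly coercive on bounded subsets of $\mathcal D(F)$, and $c_n\rightharpoonup c$ implies $\liminf\lambda_1(c_n)\ge\lambda_1(c)$. In particular, the second part of (F2) holds. Coercivity also shows that $L(c)^{-1}$ preserves positivity.

With $w=F(z)-F(c)$, we have

$$\begin{gathered}w=-L(c)^{-1}[(z-c)F(z)],\qquad F'(c)h=-L(c)^{-1}[hF(c)],\\ w-F'(c)(z-c)=-L(c)^{-1}[(z-c)w].\end{gathered} \tag{20}$$

**Lemma 3.** *There is $\theta>0$ such that, uniformly for $c,z$ in a bounded subset of $\mathcal D(F)$,*

$$\|L(c)^{-1}h\|_\infty+\|L(c)^{-1}h\|_{W^{2,P}}+\|\omega^{-1}L(c)^{-1}(\omega h)\|_\infty\le C\|h\|_P, \tag{21}$$

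$$\|F(c)/\omega\|_\infty\le C,\qquad\|w/\omega\|_\infty\le C\min\{\|z-c\|_P,\ \|w\|_1^\theta\}. \tag{22}$$

*Proof.* For $0<t\le1$ and $i=0,1$, the Dirichlet heat kernel satisfies [11, Ch. IV, §16]

$$|\nabla_x^ik_t(x,x')|\le Ct^{-(d+i)/2}e^{-|x-x'|^2/(Ct)}.$$

If $\omega(x)\le\sqrt t$, we integrate the gradient bound from the nearest boundary point. Thus the bound for $k_t$ holds with the extra factor $\min\{1,\omega(x)/\sqrt t\}$. Since $\omega(x')\le\omega(x)+|x-x'|$, the kernel $k_t(x,x')\omega(x')/\omega(x)$ obeys a Gaussian bound too. Consequently, for $i=0,1$,

$$\|\omega^{-i}e^{t\Delta}(\omega^ih)\|_\infty\le Ct^{-d/(2P)}\|h\|_P,\qquad\|\omega^{-i}e^{t\Delta}v\|_\infty\le Ct^{-(d+1)/2}\|v\|_1.$$

Let $v\in W^{2,P}\cap W_0^{1,P}$ with $\omega^{-i}\Delta v\in L^P$. From $v=e^{t\Delta}v-\int_0^te^{s\Delta}\Delta v\,ds$ we obtain

$$\|\omega^{-i}v\|_\infty\le C\big(t^{1-d/(2P)}\|\omega^{-i}\Delta v\|_P+t^{-(d+1)/2}\|v\|_1\big). \tag{23}$$

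If $L(c)v=\omega^ih$, then

$$\|\omega^{-i}\Delta v\|_P\le\|h\|_P+\|c\|_P\|\omega^{-i}v\|_\infty,$$

and $\|v\|_1\le C\|h\|_P$ by coercivity. Taking $t$ small gives

$$\|\omega^{-i}v\|_\infty+\|\omega^{-i}\Delta v\|_P\le C\|h\|_P. \tag{24}$$

This a priori estimate holds uniformly for the potentials $sc$, $0\le s\le1$. The method of continuity therefore gives solvability in this class of functions, and (21) follows.

For $u_0=(-\Delta)^{-1}f\in C^1(\overline\Omega)$ we have $F(c)=u_0-L(c)^{-1}(cu_0)$, which bounds $F(c)/\omega$. By (20) and (24), both $\|w/\omega\|_\infty$ and $\|\Delta w/\omega\|_P$ are at most $C\|z-c\|_P$. Optimizing $t$ in (23) gives the remaining estimate. □

**Theorem 2.** *Let $1\le R\le\infty$, and consider $F$ as a map from $L^P$ to $L^R$.*

*(i) If $1/P+1/R\le1$, then for each $\eta>0$ condition (2) holds on some ball around $c^\dagger$.*

*(ii) If $1/P+1/R>1$, there are $c_n\to c^\dagger$ such that*

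$$\frac{\langle j(F(c_n)-y),F'(c_n)(c_n-c^\dagger)\rangle}{\|F(c_n)-y\|_R}\to-\infty, \tag{25}$$

*where $j(w)=|w|^{R-1}\operatorname{sgn}(w)/\|w\|_R^{R-1}$. In particular, (2) holds on no ball around $c^\dagger$, for any finite $\eta$.*

*Proof.* (i) By (21) and symmetry, $L(c)^{-1}$ maps $L^P$ to $L^\infty$ and $L^1$ to $L^{P'}$. By interpolation, it maps $L^k$ to $L^R$ for $1/k=1/P+1/R\le1$. Hence the remainder in (20) has $L^R$ norm at most $C\|z-c\|_P\|w\|_R$.

(ii) After changing the sign of $f$ if necessary, $y$ has a positive lower bound on a ball $B\Subset\Omega$. Choose nonzero, nonnegative functions $\zeta_0\in C_c^\infty(B)$ and $\zeta\in C_c^\infty(B_1(0))$. Put $\chi_0=\zeta_0^{R-1}\operatorname{sgn}\zeta_0$. Since $\int\chi_0L(c^\dagger)^{-1}\chi_0>0$, the continuous function $L(c^\dagger)^{-1}\chi_0$ is positive at some point of $B$, which we take as the origin.

Fix $0<\gamma<d(1/P+1/R-1)$. For small $\ell>0$ let

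$$A=\ell^{2-d/P+\gamma},\qquad w=-A\big(\zeta(x/\ell)+\ell^{d/R}\zeta_0(x)\big),\qquad e=\frac{\Delta w-c^\dagger w}{y+w},$$

with $e=0$ outside $B$. Then $\|e\|_P=O(\ell^\gamma)$. The potential $c=c^\dagger+e$ satisfies $F(c)=y+w$, and $\|w\|_R$ is comparable to $A\ell^{d/R}$.

By (20), $F'(c)e=w-L(c)^{-1}(ew)$. With $q=L(c)^{-1}j(w)/F(c)$ on $B$, this gives

$$\langle j(w),F'(c)e\rangle=\|w\|_R-\int_Bq\,w\,(\Delta w-c^\dagger w).$$

Since $R'>P$, (21) shows that the functions $q$ are uniformly bounded and equicontinuous on $B$. Moreover, $j(w)\le-\chi_0/C$, and $L(c)^{-1}\chi_0\to L(c^\dagger)^{-1}\chi_0$ uniformly. Hence $q(0)\le-1/C$ for small $\ell$.

We have

$$\int|c^\dagger|w^2\le C\big(A^2\ell^{d-d/P}+\|w\|_R^2\big),\qquad d-d/P>d-2.$$

Expanding $w\Delta w$ therefore yields

$$\int_Bq\,w\,(\Delta w-c^\dagger w)=A^2\ell^{d-2}\big(-q(0)\|\nabla\zeta\|_2^2+o(1)\big)+O(\|w\|_R^2).$$

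Finally, $A^2\ell^{d-2}/\|w\|_R$ is comparable to $\ell^{\gamma-d(1/P+1/R-1)}$, which tends to infinity. This proves (25). Under (2), the quotient in (25) would be at least $1-\eta$. □

By (8) and (25), a Landweber step from $c_n$ with exact data increases the Bregman distance to $c^\dagger$ for large $n$, whatever positive step size is used. The monotonicity on which [9] is built is therefore false in this range.

For the convergence result we take $p=2$. We give $L^P$ its usual norm if $P\le2$, and the equivalent norm $(\|c\|_P^2+\|c\|_2^2)^{1/2}$ if $P>2$.

**Theorem 3.** *Let $1<R<\infty$, and suppose that $y\ge\gamma\omega$ for some $\gamma>0$. For all $M>0$, $\tau>1$ and $\overline\mu>0$ there is $\varepsilon>0$ with the following property. If*

$$c_0\in\mathcal D(F),\qquad\|c_0\|_P\le M,\qquad\|F(c_0)-y\|_R\le\varepsilon,\qquad\delta\le\varepsilon,$$

*then admissible steps exist for sufficiently small $\underline\mu$, and the conclusions of Theorem 1 hold with $r'=\max\{2,R'\}$.*

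By Hopf's lemma, the assumption on $y$ holds if $f\ge0$ and $c^\dagger$ is bounded.

*Proof.* Let $|\cdot|$ be the $L^{\min\{P,2\}}$ norm. For $P\le2$, the space is $2$-convex and $P$-smooth [19], so (10) and (X1) hold with $\nu=P-1$. For $P>2$, the $L^2$ part of the norm gives (10), and $2$-smoothness gives (X2).

Lemma 3, applied with the exponent $\min\{P,2\}$, and (20) prove (11). If $(c_n)\subseteq\mathcal D(F)$ is bounded, then $(F(c_n))$ is relatively compact in $L^\infty$. So $h_n\rightharpoonup0$ implies $h_nF(c_n)\rightharpoonup0$ in $L^P$, and hence $h_nF(c_n)\to0$ in $H^{-1}$. Thus $F'(c_n)h_n$ tends to zero in $H^1_0$ and is bounded in $L^\infty$. This proves (F1).

If $F(c)=y$, then $(c-c^\dagger)y=0$, so $c=c^\dagger$. This completes (F2).

Choose $\rho$ such that $\Delta(c_0,c^\dagger)\le\rho/2$ whenever $\|c_0\|_P\le M$. By (22), $F(c)\ge\gamma\omega/2$ on $\mathcal B$ if $\varepsilon_0$ is small. Define

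$$\Gamma(c,z)=(z-c)\,\frac{F(z)-F(c)}{F(c)}.$$

By (20), condition (13) holds with $\eta=0$. The estimates (22) give (14) and the Lipschitz dependence on $c$. Theorem 1 applies. □

The theorem includes all initial guesses close to $c^\dagger$ in norm. It also includes guesses such as $c^\dagger+A\sin(Nx_1)$ with arbitrary amplitude $A$, once $N$ is large.

## 5 Identification of a diffusion coefficient

Let $\Omega$ be as before, let $0\ne f\in C^\infty(\overline\Omega)$, and let $1<Q,R<\infty$. Now

$$L(a)=-\nabla\cdot(a\nabla\,\cdot\,),\qquad F(a)=L(a)^{-1}f.$$

We use the space $X_Q=W^{1,Q}(\Omega)\cap C(\overline\Omega)$ with norm $\|a\|_\infty+\|\nabla a\|_Q$. For $Q>d$, it is $W^{1,Q}$ with an equivalent norm. Let $a^\dagger\in X_Q$ be positive on $\overline\Omega$.

We need two regularity facts. First, for positive continuous $a$ and $1<s<\infty$, the operator $L(a):W_0^{1,s}\to W^{-1,s}$ is an isomorphism [18]. By perturbation, the inverses are bounded locally uniformly in the maximum norm of $a$.

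Second, if $Q>d$, then

$$\|\nabla L(a)^{-1}\psi\|_\infty+\|L(a)^{-1}\psi\|_{W^{2,Q}}\le C\|\psi\|_Q, \tag{26}$$

uniformly on bounded subsets of $W^{1,Q}$ with a common positive lower bound. To see this, write $-\Delta\pi=(\psi+\nabla a\cdot\nabla\pi)/a$, use $\|\nabla\pi\|_\infty\le\epsilon\|\pi\|_{W^{2,Q}}+C_\epsilon\|\pi\|_{H^1}$, and argue as for (24).

For positive $a,z\in X_Q$ put

$$h=z-a,\qquad b=h/a,\qquad u=F(a),\qquad w=F(z)-F(a),\qquad v=w-F'(a)h.$$

Then $L(a)F'(a)h=\nabla\cdot(h\nabla u)$ and $L(a)v=\nabla\cdot(h\nabla w)$. For bounded $\psi$, let $\pi=L(a)^{-1}\psi$. Since $h\nabla w=a\nabla(bw)-aw\nabla b$, we have

$$\int\psi\,F'(a)h=-\int h\nabla u\cdot\nabla\pi, \tag{27}$$

$$\int v\psi=-\int h\nabla w\cdot\nabla\pi=-\int bw\psi+\int aw\nabla b\cdot\nabla\pi. \tag{28}$$

**Theorem 4.** *The map $F:X_Q\to L^R$ satisfies (2) with some $\eta<1$ on some ball around $a^\dagger$ if and only if*

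$$Q\ge d,\qquad Q\ge R',\qquad(Q,R')\ne(d,d). \tag{29}$$

*In that case, $\eta$ can be made arbitrarily small by shrinking the ball.*

*Proof. Sufficiency.* Let $1/k=1/Q+1/R\le1$. If $k>1$, then $Q\ge d$ gives $W_0^{1,k}\subset L^R$, and hence $\|\nabla\pi\|_{k'}\le C\|\psi\|_{R'}$. If $k=1$, then $R'=Q>d$, and the same estimate follows from (26). Hölder's inequality in (28) now gives $\|v\|_R\le C\|h\|_{X_Q}\|w\|_R$ near $a^\dagger$.

*Necessity.* Suppose that (2) holds on a ball. Then

$$\|v\|_R\le\frac\eta{1-\eta}\|F'(a)h\|_R. \tag{30}$$

By density, we may take $a$ smooth and in the interior of the ball. Then $u$ is smooth and nonconstant. Choose coordinates with $0\in\Omega$ such that $\nabla u(0)$ is a positive multiple of $e_1$.

For a nonzero $\zeta\in C_c^\infty(B_1(0))$, an integer $N\ge1$ and small $A,\ell>0$, let

$$\Phi(x)=\frac\ell N\,\zeta(x/\ell)\sin(Nx_1/\ell),\qquad h=A\,\partial_1\Phi.$$

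All constants below are independent of $A,N,\ell$. We have

$$\|h\|_{X_Q}\le CA(1+N\ell^{d/Q-1}).$$

Integration by parts in (27), together with $\|\pi\|_{W^{2,R'}}\le C\|\psi\|_{R'}$, gives

$$\|F'(a)h\|_R\le CA\|\Phi\|_R\le CA\,\ell^{1+d/R}/N. \tag{31}$$

Both $\|\partial_1\Phi\|_2^2$ and $\|\nabla\Phi\|_2^2$ are comparable to $\ell^d$, uniformly in $N$. Hence $\int h\nabla u\cdot\nabla\Phi\ge A\ell^d/C$ for small $\ell$. Testing $L(a+h)w=\nabla\cdot(h\nabla u)$ with $\Phi$ gives $\|\nabla w\|_2\ge A\ell^{d/2}/C$. Testing it with $w$ then gives

$$-\int h\nabla u\cdot\nabla w=\int(a+h)|\nabla w|^2\ge A^2\ell^d/C.$$

Let $\chi\in C_c^\infty(\Omega)$ equal one on $B_\ell(0)$. Use (28) with $\pi=\chi\,(u-u(0))$ and $\psi=L(a)\pi$. Since $\nabla\pi=\nabla u$ on the support of $h$, we obtain $\|v\|_R\|\psi\|_{R'}\ge A^2\ell^d/C$. By (30) and (31),

$$\Lambda:=\frac{AN\ell^{d/R'-1}}{\|\psi\|_{R'}}\le C,\qquad\text{where}\quad|\psi|\le C\big(|\chi|+|\nabla\chi|+|x|\,|\nabla^2\chi|\big).$$

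If (29) fails, we can make $\|h\|_{X_Q}\to0$ and $\Lambda\to\infty$, a contradiction. There are three cases.

- **$Q<d$.** Take a cutoff $\chi$ at scale $\ell$. Then $\|\psi\|_{R'}\le C\ell^{d/R'-1}$, so $\Lambda\ge AN/C$. Let $A=N^{-1/2}$ and $N\to\infty$, with $\ell$ so small that $N\ell^{d/Q-1}\le1$.

- **$d\le Q<R'$.** Keep $\chi$ fixed. Take $N=1$ and $A=\ell^{1-d/Q+\gamma}$ with $0<\gamma<d/Q-d/R'$, and let $\ell\to0$.

- **$Q=R'=d$.** Here $d\ge2$. Take $\chi(x)=\chi_1(\log|x|/\log\ell)$, where $\chi_1$ is smooth, vanishes on $(-\infty,1/2]$ and equals one on $[1,\infty)$. Then $\|\psi\|_d\le C|\log\ell|^{1/d-1}$. Take $N=1$ and $A=|\log\ell|^{-1/4}$, and let $\ell\to0$. □

For $d=2$ and $Q=2$, the cone condition thus holds for every finite $R>2$ but fails for $R=2$. This happens even though the perturbations are also required to be small in the maximum norm.

We now cross the line $Q=R'$. Let $Q>d$ and $Q\ge2$. Give $X=W^{1,Q}$ the norm $(\|a\|_Q^Q+\|\nabla a\|_Q^Q)^{1/Q}$, and take $p=Q$. As in [9], let $\mathcal D(F)=\{a\in X:a\ge\underline a\}$, where we assume $0<\underline a<\min a^\dagger$.

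**Theorem 5.** *Let $Q>d$, $Q\ge2$, $1<R\le Q'$, and $f>0$ on $\overline\Omega$. With $\alpha=1-d/Q$, suppose that*

$$\sigma_0:=\frac{d\,(1/Q+1/R-1)}{1+\alpha+d/R}<\beta_0:=\frac{\alpha}{1+d+2\alpha}. \tag{32}$$

*For all $M>0$, $\tau>1$ and $\overline\mu>0$ there is $\varepsilon>0$ with the following property. If*

$$a_0\in\mathcal D(F),\qquad\|a_0\|_X\le M,\qquad\|F(a_0)-y\|_R\le\varepsilon,\qquad\delta\le\varepsilon,$$

*then admissible steps exist for sufficiently small $\underline\mu$, and the conclusions of Theorem 1 hold with $r'=R'$.*

Condition (32) always holds for $R$ close to $Q'$. It holds for all $1<R\le Q'$ if $Q\ge5d/2$. Indeed, $\sigma_0$ increases with $1/R$. At $R=1$ the condition reads $1+d<2d\alpha+3\alpha^2$, which is true for $\alpha\ge3/5$.

*Proof.* Let $|\cdot|=\|\cdot\|_2$. For $a,z\ge\underline a$,

$$\langle Ja-Jz,a-z\rangle\ge(Q-1)\,\underline a^{\,Q-2}\|a-z\|_2^2,$$

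which is (10). For $V(\xi)=|\xi|^{Q-2}\xi$ we have the pointwise inequality

$$|V(\xi)-V(\tilde\xi)|^2\le C(|\xi|+|\tilde\xi|)^{Q-2}\,(V(\xi)-V(\tilde\xi))\cdot(\xi-\tilde\xi).$$

Together with Hölder's inequality, it gives (X2).

By (26), $\nabla F(a)$ is uniformly bounded on bounded subsets of $\mathcal D(F)$. Energy estimates give $\|F'(a)h\|_{H^1}+\|w\|_{H^1}\le C\|h\|_2$. Since $R'\ge Q$, (26) and the first equality in (28) give $\|v\|_R\le C\|h\|_2^2$. As $R\le2$ and $X\subset L^2$ is compact, (F1) follows.

For uniqueness we use the test function of [1]. If $F(z)=F(a)=u$, then $\nabla\cdot(ab\nabla u)=0$. Test this equation with $bu$, and test $L(a)u=f$ with $b^2u$. Combining the results gives

$$\int b^2\big(a|\nabla u|^2+fu\big)=0.$$

Since $u>0$ in $\Omega$, we have $b=0$. Weak convergence in $X$ implies uniform convergence, so (F2) holds.

It remains to prove (F3). Choose $\eta>0$ with $(1+\eta)/(1-\eta)<\tau$, and choose $\rho$ as in the proof of Theorem 3. By (12), we have $\|b\|_\infty\le\eta/2$ for $a,z\in\mathcal B$ if $\varepsilon_0$ is small.

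Let $\|\psi\|_{R'}=1$, $\pi=L(a)^{-1}\psi$ and $g=F'(a)^*\psi$. By (26), identities (27) and (28) extend to such $\psi$, and both $\pi$ and $w$ are bounded in $W^{2,Q}$. With $\lambda=1/(1+\alpha+d/2)\le1/2$, the Gagliardo–Nirenberg inequalities [13] yield

$$\|w\|_{Q'}\le C\|w\|_R^{1-\sigma_0},\qquad\|\pi\|_X\le C\|\pi\|_2^\lambda,\qquad\|\nabla\pi\|_\infty\le C\|\pi\|_2^{\alpha\lambda}.$$

Apply (27) in the direction $a\pi\in X$:

$$\tfrac12\int f\pi^2=\int a\pi\,\nabla u\cdot\nabla\pi=-\langle g,a\pi\rangle\le C\|g\|\,\|\pi\|_2^\lambda.$$

Since $f$ has a positive lower bound,

$$\|\nabla\pi\|_\infty\le C\|g\|^{\alpha\lambda/(2-\lambda)}=C\|g\|^{\beta_0}.$$

By (28) and Young's inequality, with $\theta=1-\sigma_0/\beta_0>0$,

$$\Big|\int v\psi\Big|\le\frac\eta2\|w\|_R+C\|w\|_R^{1-\sigma_0}\|g\|^{\beta_0}\le\eta\|w\|_R+K\|w\|_R^\theta\,\|F'(a)^*\psi\|.$$

Let $B_X$ and $B_Y$ be the closed unit balls. The set

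$$\eta\|w\|_R\,B_Y+K\|w\|_R^\theta\,F'(a)B_X$$

is convex and weakly compact, and its support function at $\psi$ is the last expression above. By the separation theorem, it contains $v$. This provides $\Gamma(a,z)$ satisfying (13) and (14). No Lipschitz property of $\Gamma$ is needed in case (X2), so Theorem 1 applies. □

## Conclusions

For both model problems, the lines $1/P+1/R=1$ and $1/Q+1/R=1$ are true borders of the tangential cone condition. For the diffusion problem there is a second border at $Q=d$, and the corner where the two meet is excluded. In the plane, this corner is the setting $H^1\to L^2$.

Under the positivity assumptions of Theorems 3 and 5, the Landweber iteration converges beyond the first border. The part of the linearization error that violates the cone condition can be represented by a small shift of the parameter, and the decrease of the residual controls the accumulated effect of these shifts.

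We have not decided whether the iteration converges for the diffusion problem when $Q\le d$, or for $R<Q'$ when the exponent conditions of Theorem 5 fail. The same holds for the potential problem with $P>2$, $R<P'$ and the usual norm of $L^P$.
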